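\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\I{\mathcal{I}_N}
\newcommand\PN{\mathcal{P}_N}
\newcommand\Ja{J^{\text{approx}}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Optimal periodic resource allocation: a short proof of the Bernard--Lu--Salomon criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns a dynamical system in which $N$ resources are periodically redistributed among $N$ activities by a permutation matrix $P$.
The long-run benefit is governed by $\langle u,(\I-PD)^{-1}Pv\rangle$, where $D$ is diagonal with entries in $(0,1)$.
For positive vectors $u$ and $v$, Bernard, Lu and Salomon gave a sufficient condition for this functional to have the same optimal permutations as its linear approximation $\langle u,Pv\rangle$.
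We give a short proof of their theorem.
By a resolvent identity, comparing two permutations in the nonlinear problem amounts to comparing them in a linear problem with modified vectors.
The condition forces these vectors to be ordered like $u$ and $v$, and the rearrangement inequality then settles maximization and minimization together.
Only the first of the inequalities that make up the original condition is needed.
\end{abstract}

\paragraph{Keywords:}
Resource Allocation, Periodic Control, Permutation, Assignment Problem, Rearrangement Inequality, Resolvent Identity.

\section{Introduction}

When $N$ resources are matched with $N$ activities and the benefit of a pair is a product of two weights, the best matching is found by sorting the weights.
This is the rearrangement inequality~\cite[Theorem~368]{HLP}.
The question becomes harder if the re-allocation is repeated periodically and the activities keep a memory of the resources they have received.
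The benefit then depends nonlinearly on the permutation, and sorting need not be optimal.

Bernard, Lu and Salomon met this problem in the mixing of microalgae in a raceway pond~\cite{BLSmix}.
They proposed to keep only the first term of a series expansion of the benefit, which leads back to sorting.
The main theorem of their subsequent paper~\cite[Theorem~3]{BLS} states that, for positive weights, the truncation changes neither the best nor the worst permutation, provided that an explicit function $\phi$ satisfies $\phi(m_1)\leq1$ for all $m_1\geq2$.
Their proof, the only one we know of, considers a permutation that differs from the sorting one at $m_1$ places.
Its loss in the first term is bounded from below through a decomposition into transpositions and a count of the non-zero contributions.
Its gain in each later term is bounded from above by counting the indices at which the iterates of the two permutations separate.
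These steps rest on four combinatorial lemmas~\cite[Lemmas~2--5]{BLS}.

We prove the same theorem with no decomposition and no counting.
We write the difference between the benefits of two permutations $Q$ and $P$ exactly as $\langle\hat u,(Q-P)\hat v\rangle$, where $\hat u$ and $\hat v$ are perturbations of the weights.
When $Q$ is a sorting permutation, the sign of this quantity is known as soon as the perturbations preserve the order of the entries, and its size never has to be estimated.
The single inequality $\phi(2)\leq1$ guarantees that the order is preserved.

Both tools are classical.
The exchange proof of the rearrangement inequality, recalled below, can be found in~\cite{HLP}; see also~\cite{Vince} and~\cite[Lemma~2]{BLSmix}.
The difference formula is a form of the second resolvent identity.
Its counterpart for Markov decision processes is the performance difference lemma of Kakade and Langford~\cite[Lemma~6.1]{KL}, and deciding optimality from the sign of such a formula is the principle of Howard's policy improvement~\cite{Howard}.
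Our contribution is to combine the two tools and to recognize that the criterion of~\cite{BLS} implies preservation of order.
No result of~\cite{BLS} is used in the proof.

Subsection~\ref{sec:obj} recalls the two functionals and the criterion.
Three short lemmas are proved in Subsection~\ref{sec:lem}, and the theorem in Subsection~\ref{sec:sol}.
Subsection~\ref{sec:impl} discusses the weaker sufficient condition that comes out of the proof, and Section~\ref{sec:concl} concludes.

\textbf{Notation.}
Throughout, $N\geq2$.
We write $\I$ for the identity matrix, $\PN$ for the set of $N\times N$ permutation matrices and $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product.
The extreme entries of a vector $z$ are $z_{\min}$ and $z_{\max}$, and its smallest gap is $\delta(z):=\min_{i\neq j}|z_i-z_j|$.
We write $y\sim z$ if $(y_i-y_j)(z_i-z_j)>0$ for all $i\neq j$.
This is an equivalence relation on vectors with distinct entries.
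It is preserved when both vectors are multiplied by $-1$ or by the same permutation matrix.
Numbered references to~\cite{BLS,BLSmix} follow the arXiv versions.

\section{The allocation problem and its optimization}

\subsection{Objective functions and criterion}\label{sec:obj}

Let $u,v\in\R^N$ have positive entries, and let $D$ be a diagonal matrix with entries $d_1,\ldots,d_N\in(0,1)$.
In the model of~\cite{BLS}, one period of evolution followed by a re-allocation $P\in\PN$ sends the state $x$ to $P(Dx+v)$.
The matrices $PD$ and $DP$ have $\ell^\infty$ operator norm $d_{\max}<1$, so $\I-PD$ and $\I-DP$ are invertible, with inverses given by geometric series.
The periodic state is therefore $(\I-PD)^{-1}Pv$.
The objective function and its approximation are
\[
J(P):=\langle u,(\I-PD)^{-1}Pv\rangle,\qquad \Ja(P):=\langle u,Pv\rangle .
\]

Relabel the coordinates of $u$, $v$ and $D$ simultaneously so that $u_1\leq\cdots\leq u_N$, and let $w_1\leq\cdots\leq w_N$ be the sorted entries of $v$.
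For $1\leq m\leq N$, let $s_m$ be the sum of the $m$ smallest of the numbers
\[
\widetilde p_n:=\min_{i\neq n,\ j\neq n}|(u_n-u_i)(w_n-w_j)|,\qquad n=1,\ldots,N,
\]
and set
\[
F_m^+:=\sum_{n=N-m+1}^{N}u_nw_n,\qquad F_m^-:=\sum_{n=1}^{m}u_nw_{m+1-n}.
\]
For $m>N$, set $F_m^\pm:=F_N^\pm$, as in~\cite[Subsection~2.5]{BLS}.
For $2\leq m_1\leq N$, let
\[
\phi(m_1):=\frac1{s_{\lceil m_1/2\rceil}}\sum_{l=1}^{+\infty}\Big(d_{\max}^lF^+_{(l+1)m_1}-d_{\min}^lF^-_{(l+1)m_1}\Big).
\]
The criterion of Bernard, Lu and Salomon is
\begin{equation}\label{eq:crit}
\max_{m_1\geq2}\phi(m_1)\leq1 .
\end{equation}

The denominator of $\phi(2)$ is $s_1$, so~\eqref{eq:crit} presupposes $s_1>0$.
This means that $u$ and $v$ each have distinct entries, which we assume from now on.
Appendix~\ref{app:ties} shows that allowing $s_1=0$ adds only a trivial case.
We denote by $P_+$ and $P_-$ the unique permutation matrices such that
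\[
P_+v\sim u,\qquad P_-v\sim-u .
\]

\subsection{Three elementary lemmas}\label{sec:lem}

We begin with the strict rearrangement inequality, which holds in any dimension.

\begin{lemma}\label{lem:rearr}
Let $y$ and $z$ each have distinct entries, and let $Q$ be the permutation matrix such that $Qz\sim y$ (resp.\ $Qz\sim-y$).
Then $Q$ is the unique maximizer (resp.\ minimizer) of $\langle y,Pz\rangle$ among permutation matrices $P$.
\end{lemma}

\begin{proof}
If $x:=Pz$ does not satisfy $x\sim y$, then $(y_i-y_j)(x_j-x_i)>0$ for some $i,j$.
Exchanging $x_i$ and $x_j$ increases $\langle y,x\rangle$ by this amount.
Hence the maximum can only be attained when $Pz\sim y$.
For the minimum, replace $y$ by $-y$.
\end{proof}

The second lemma says that a geometric series does not reorder a vector whose gaps are large enough.
For $z\in\R^N$ with distinct positive entries, set
\[
\psi(z):=\frac1{\delta(z)}\sum_{l=1}^{+\infty}\big(d_{\max}^lz_{\max}-d_{\min}^lz_{\min}\big)>0 .
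\]

\begin{lemma}\label{lem:order}
If $z$ has distinct positive entries and $\psi(z)\leq1$, then $(\I-DP)^{-1}z\sim z$ for every $P\in\PN$.
\end{lemma}

\begin{proof}
Write $\hat z:=(\I-DP)^{-1}z=z+\sum_{l\geq1}(DP)^lz$.
The $n$-th entry of $(DP)^lz$ is $(P^lz)_n$ multiplied by $l$ diagonal entries of $D$, so
\[
d_{\min}^lz_{\min}\leq\big((DP)^lz\big)_n\leq d_{\max}^lz_{\max}.
\]
Suppose that $z_i<z_j$.
For $n=i$ and $l=N!$ the upper bound is strict, because $(P^lz)_i=z_i<z_{\max}$.
Summing over $l$ gives
\[
\hat z_j-\hat z_i>z_j-z_i-\delta(z)\psi(z)\geq0 .\qedhere
\]
\end{proof}

The third lemma shows that, under~\eqref{eq:crit}, this applies to both $u$ and $v$.

\begin{lemma}\label{lem:comp}
If $u$ and $v$ each have distinct positive entries, then $\psi(u)\leq\phi(2)$ and $\psi(v)\leq\phi(2)$.
\end{lemma}

\begin{proof}
Let $2\leq m\leq N$ and $c:=\sum_{n=2}^{m-1}u_nw_n$.
Then
\[
F_m^+\geq u_1w_1+c+u_Nw_N,\qquad
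F_m^-\leq u_1w_m+c+u_mw_1\leq u_1w_N+c+u_Nw_1 .
\]
Indeed, $F_m^+$ is the sum of the $m$ largest products $u_nw_n$, and by Lemma~\ref{lem:rearr} no pairing of $u_1,\ldots,u_m$ with $w_1,\ldots,w_m$ gives less than $F_m^-$.
Subtracting, we obtain
\begin{equation}\label{eq:spread}
F_m^+-F_m^-\geq(u_N-u_1)(w_N-w_1),
\end{equation}
which remains true for $m>N$.
Also $F_m^+\geq u_N(w_N-w_1)$.
Hence, for $m\geq2$ and $a\geq b\geq0$,
\[
aF_m^+-bF_m^-=(a-b)F_m^++b(F_m^+-F_m^-)\geq(au_N-bu_1)(w_N-w_1).
\]
Take $a=d_{\max}^l$, $b=d_{\min}^l$, $m=2(l+1)$ and sum over $l\geq1$:
\begin{equation}\label{eq:comp}
s_1\phi(2)\geq\psi(u)\,\delta(u)(w_N-w_1).
\end{equation}
If $n$ is one of two indices realizing $\delta(u)$, then $\delta(u)(w_N-w_1)\geq\widetilde p_n\geq s_1$.
Thus $\phi(2)\geq\psi(u)$.
Since $s_1$ and $F_m^\pm$ are symmetric in $u$ and $w$, we also have $\phi(2)\geq\psi(w)=\psi(v)$.
\end{proof}

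\subsection{Solutions of the two problems}\label{sec:sol}

The following statement contains~\cite[Theorem~3]{BLS}.

\begin{theorem}\label{thm:main}
Let $u$ and $v$ have positive entries, and suppose that~\eqref{eq:crit} holds, or merely that $\phi(2)\leq1$.
Then $P_+$ is the unique maximizer, and $P_-$ the unique minimizer, of both $J$ and $\Ja$ on $\PN$.
More generally, this conclusion holds whenever $u$ and $v$ each have distinct positive entries and
\begin{equation}\label{eq:new}
\psi(u)\leq1,\qquad\psi(v)\leq1 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:comp}, it suffices to work under~\eqref{eq:new}.
The claim about $\Ja$ is Lemma~\ref{lem:rearr}.

Let $P,Q\in\PN$.
Multiply the equality $Q(\I-DP)-(\I-QD)P=Q-P$ by $(\I-QD)^{-1}$ on the left and by $(\I-DP)^{-1}$ on the right.
Since $P(\I-DP)^{-1}=(\I-PD)^{-1}P$, this gives
\[
(\I-QD)^{-1}Q-(\I-PD)^{-1}P=(\I-QD)^{-1}(Q-P)(\I-DP)^{-1}.
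\]
With $\hat u:=(\I-DQ^\top)^{-1}u$ and $\hat v:=(\I-DP)^{-1}v$, we therefore have
\begin{equation}\label{eq:diff}
J(Q)-J(P)=\langle\hat u,Q\hat v\rangle-\langle\hat u,P\hat v\rangle .
\end{equation}
By Lemma~\ref{lem:order}, $\hat u\sim u$ and $\hat v\sim v$, whatever $P$ and $Q$ are.

Now fix $Q=P_\pm$ and $P\neq Q$.
Then $Q\hat v\sim Qv\sim\pm u\sim\pm\hat u$.
Lemma~\ref{lem:rearr}, applied to the fixed vectors $\hat u$ and $\hat v$, shows that~\eqref{eq:diff} is positive if $Q=P_+$ and negative if $Q=P_-$.
\end{proof}

\begin{remark}
In~\cite{BLS} the proof is written for the maximum, and the minimum is left to the same argument.
That argument uses the bound $\Ja(P_+)-\Ja(P)\geq s_{\lceil m_1/2\rceil}$ for a permutation differing from $P_+$ at $m_1$ places.
The analogous bound for $P_-$ can fail unless $s_m$ is redefined with $w$ in decreasing order.
For instance, $u=(1,2,4,6)$ and $v=(1,3,5,6)$ give $s_1=2$, whereas exchanging the first two entries of $P_-v$ raises $\Ja$ only from $34$ to $35$.
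The proof above establishes the minimization statement with $s_m$ unchanged.
\end{remark}

\subsection{Remarks on implementation}\label{sec:impl}

Condition~\eqref{eq:new} involves only extreme entries and smallest gaps, since
\[
\psi(z)=\frac1{\delta(z)}\Big(\frac{d_{\max}}{1-d_{\max}}\,z_{\max}-\frac{d_{\min}}{1-d_{\min}}\,z_{\min}\Big).
\]
For $N\geq3$ it covers strictly more cases than~\eqref{eq:crit}.
To see this, take $u_n=w_n=n$ and $D=d\,\I$.
Then~\eqref{eq:new} holds exactly when $d\leq1/N$.
On the other hand, \eqref{eq:comp} gives $\phi(2)\geq(N-1)^2d/(1-d)$, so~\eqref{eq:crit} requires $d\leq1/(1+(N-1)^2)$.

In the raceway model of~\cite[Section~3]{BLS}, $u$ is negative and $v$ is positive.
Replacing $u$ by $-u$ changes the sign of both $J$ and $\Ja$, and exchanges $P_+$ and $P_-$.
When $u$ and $v$ each have distinct entries, the conclusion of Theorem~\ref{thm:main} therefore holds in that model as soon as $\psi(-u)\leq1$ and $\psi(v)\leq1$.

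\section{Conclusion}\label{sec:concl}

For positive weights, the criterion of Bernard, Lu and Salomon ensures that the memory of the system cannot reorder the entries of $u$ or of $v$, whichever permutation is applied.
Identity~\eqref{eq:diff} then reduces their theorem to the rearrangement inequality.

The weaker condition~\eqref{eq:new} still becomes restrictive as $N$ grows.
Since $\delta(z)\leq(z_{\max}-z_{\min})/(N-1)$, it forces $d_{\max}\leq1/N$.
The question raised in~\cite{BLS} of a criterion independent of $N$ is thus not answered here.
Identity~\eqref{eq:diff}, which needs no smallness assumption beyond $d_{\max}<1$, may be of use in studying it.

\begin{thebibliography}{9}

\bibitem{BLSmix}
O.~Bernard, L.-D.~Lu and J.~Salomon.
Optimizing microalgal productivity in raceway ponds through a controlled mixing device.
arXiv:2010.09247, 2020.

\bibitem{BLS}
O.~Bernard, L.-D.~Lu and J.~Salomon.
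Optimal periodic resource allocation in reactive dynamical systems: application to microalgal production.
\emph{International Journal of Robust and Nonlinear Control}, 33(9), 2023.
arXiv:2103.09630.

\bibitem{HLP}
G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem{Howard}
R.~A.~Howard.
\emph{Dynamic Programming and Markov Processes}.
MIT Press, 1960.

\bibitem{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{Proceedings of the 19th International Conference on Machine Learning}, pages 267--274, 2002.

\bibitem{Vince}
A.~Vince.
A rearrangement inequality and the permutahedron.
\emph{The American Mathematical Monthly}, 97(4):319--323, 1990.

\end{thebibliography}

\appendix

\section{Vectors with repeated entries}\label{app:ties}

If one of the positive vectors $u$, $v$ has a repeated entry, then $s_1=0$ and $\phi(2)$ is undefined.
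One may still read $\phi(2)\leq1$ with the denominator cleared, that is,
\[
\sum_{l=1}^{+\infty}\Big((d_{\max}^l-d_{\min}^l)F^+_{2(l+1)}+d_{\min}^l\big(F^+_{2(l+1)}-F^-_{2(l+1)}\big)\Big)\leq0 .
\]
Inequality~\eqref{eq:spread} extends to repeated entries by continuity, so both parts of every term are non-negative and must vanish.
Hence $D=d\,\I$ for some $d\in(0,1)$ and, by~\eqref{eq:spread}, one of $u$, $v$ is constant.
Then $\Ja(P)=\langle u,v\rangle$ and $J(P)=\langle u,v\rangle/(1-d)$ for every $P\in\PN$.
All permutations are optimal for both functionals, so the two problems again have the same solutions.

\end{document}
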